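# Mixed Generalized Complementarity Problems without Weak Compactness: Skew Forms and Weak Metrizability

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existence theorems for mixed generalized complementarity problems rest on weak compactness. We ask when a skew-symmetric bilinear mixed term can take its place. Let $K$ be a closed convex cone in a separable Banach lattice that contains no copy of $c_0$, for instance $L^1[0,1]$. We prove that a single bounded skew form can make the problem solvable for all strongly copositive admissible mappings if and only if the bounded parts of $K$ are weakly metrizable. Admissibility is Brézis-type pseudomonotonicity together with a condition on weakly divergent nets. The same metrizability condition decides whether some bounded linear operator $M$ makes the variational inequality for $M+q$ solvable for every $q$, on every nonempty bounded closed convex subset of $K$. In an arbitrary separable Banach space, either solvability property forces these subsets to be weakly Polish and to have the Radon–Nikodým property. For the cone of positive Radon measures on a separable metrizable space, the corresponding condition is complete metrizability of that space.

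**Keywords:** complementarity problem; variational inequality; skew-symmetric form; weak metrizability; Banach lattice; Tikhonov regularization

**MSC:** 47J20; 90C33; 46B42; 46B22

## 1. Introduction

Complementarity theory began with the work of Lemke [1] in 1965. Karamardian [2] carried the problem to cones in locally convex spaces, and Saigal [3] allowed multivalued mappings. In infinite dimensions, one usually solves finite-dimensional problems, extracts a weakly convergent net of solutions, and identifies its limit by the pseudomonotonicity of Brézis [4] or of Browder and Hess [5]. Sahu et al. [6] combined this method with Tikhonov regularization. In 2024, Mohapatra, Sahu, and Pany [7] added a monotone bifunction $\Phi$, called the mixed term. Their theorems assume either a compact coercivity set or a reflexive space.

Without a mixed term, such an assumption is unavoidable. By the theorem of James [8], a bounded closed convex set that is not weakly compact carries an unsolvable variational inequality with a constant mapping. Orihuela and Ruiz Galán [9] extended this obstruction to coercive potential problems. The general results available without weak compactness therefore concern a dense or generic set of data. Examples are the principle of Stegall [10] and the range theorem of Marques Alves and Svaiter [11].

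A skew-symmetric bilinear form is a mixed term in the sense of [7]. It has no potential, so these obstructions do not apply to it. This leads to the question studied here: on which cones can one fixed skew form restore existence for all data?

Our main result, Theorem 4, answers this for every closed convex cone in a separable Banach lattice without $c_0$, or in a closed subspace of such a lattice. This covers $\ell^1$, $L^1[0,1]$, and the Sobolev spaces $W^{1,1}$. A form that works for all strongly copositive admissible mappings (Definitions 3 and 4) exists exactly when the bounded parts of the cone are weakly metrizable. It can then be taken arbitrarily small. On the remaining cones, no bounded linear operator, monotone or not, makes all its affine variational inequalities on bounded closed convex subsets solvable. Theorem 3 proves necessity in every separable Banach space, and Theorem 2 treats cones of measures.

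Several ingredients come from earlier work. The triangular form of Lemma 3 is, up to sign, the operator that Gossez [12] used to disprove a range theorem; see [13] for its later uses. The iterated limit in Definition 5 measures irregularity in the sense of Arens [14]. Weakly Polish sets were studied by Edgar and Wheeler [15], and remainders that are countable unions of compact convex sets by Ghoussoub and Maurey [16]. Lemma 6 is a relative of the lemma of Rainwater [17], and its proof adapts the capacitability argument of Choquet [18]. We know of no earlier link between weak metrizability and the solvability of these problems.

Section 2 collects definitions and known results. Section 3 gives the existence theorem and its application to measures. Section 4 contains the characterization in Banach spaces, and Section 5 discusses its scope.

## 2. Preliminaries

Let $X$ be a real Banach space with closed unit ball $B_X$. Let $Y\subset X^*$ be a subspace such that $\|x\|=\sup\{\langle x,u\rangle:u\in Y,\ \|u\|\le1\}$ for all $x$. Unless the norm is named, $X$ carries $\sigma(X,Y)$ and $Y$ carries $\sigma(Y,X)$. Boundedness refers to the norm. Throughout, $K\subset X$ is a nonempty closed convex cone.

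Limits of a net are taken along a fixed ultrafilter on its index set. Thus every real net has a limit in $[-\infty,\infty]$.

**Definition 1** ([7])**.** Let $F:K\to2^Y$ and $\Phi:K\times K\to\mathbb R$. The *mixed generalized complementarity problem* (MGCP) asks for $x\in K$ and $u\in F(x)$ with
$$\langle x,u\rangle=0,\qquad \langle y,u\rangle+\Phi(x,y)\ge0\quad\text{for all }y\in K. \tag{1}$$
For a convex set $D\subset K$, the *mixed generalized variational inequality* (MGVI) on $D$ asks for $x\in D$ and $u\in F(x)$ with
$$\langle y-x,u\rangle+\Phi(x,y)\ge0\quad\text{for all }y\in D. \tag{2}$$

**Definition 2.** A *skew form* is a bounded bilinear form $\Phi$ on $X$ such that $\Phi(x,x)=0$ and $\Phi(x,\cdot)\in Y$ for all $x$.

For a skew form, testing with $y=0$ and $y=2x$ shows that (1) is equivalent to (2) on $K$.

**Remark 1.** The mixed terms of [7] satisfy $\Phi(x,x)=0$ and $\Phi(x,y)+\Phi(y,x)\le0$. They are positively homogeneous and continuous on polytopes in $x$, and convex and lower semicontinuous in $y$. Every skew form qualifies.

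When $K=X$ and $Y=X^*$, there are no others. Indeed, let $Ax$ be a subgradient of $\Phi(x,\cdot)$ at $x$. Since $\Phi(x,tx)=0$ for $t>0$, we have $\langle x,Ax\rangle=0$ and $\langle y,Ax\rangle\le\Phi(x,y)$. Hence $b(x,y)=\langle y,Ax\rangle+\langle x,Ay\rangle\le0$. The four numbers $b(\pm x,\pm y)$ add up to zero, so $b=0$. It follows that $\Phi(x,y)=\langle y,Ax\rangle$ is skew, bilinear, and separately continuous, and therefore bounded.

**Definition 3** ([7])**.** The mapping $F$ is *strongly copositive* if there are $\kappa>0$ and $z^*\in F(0)$ with $\langle x,u-z^*\rangle\ge\kappa\|x\|^2$ for all $x\in K$ and $u\in F(x)$. It is *copositive* if this holds with $\kappa=0$.

**Definition 4.** Let $F$ have nonempty compact convex values and be upper semicontinuous on each polytope in $K$. We call $F$ *admissible* if the following hold for every bounded net $(x_\alpha)$ in $K$ and all $u_\alpha\in F(x_\alpha)$.

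- **(P1)** If $x_\alpha\to x$ and $\lim\langle x-x_\alpha,u_\alpha\rangle\ge0$, then $\lim\langle y-x_\alpha,u_\alpha\rangle\le\max_{u\in F(x)}\langle y-x,u\rangle$ for all $y\in K$.
- **(P2)** If $(x_\alpha)$ has no limit in $K$, then $\lim_\beta\lim_\alpha\langle x_\beta-x_\alpha,u_\alpha\rangle\le0$.

Condition (P1) is the pseudomonotonicity of [4,5] for bounded nets. When $K\cap B_X$ is compact, (P1) follows from the B-pseudomonotonicity of [7, Definition 5], and (P2) is void.

**Definition 5.** The *defect* of a skew form along a bounded net is
$$\delta_\Phi(x_\alpha)=\lim_\alpha\lim_\beta\Phi(x_\alpha,x_\beta).$$
The form is *complete* on a closed convex set $C$ if every bounded net in $C$ with $\delta_\Phi(x_\alpha)\le0$ converges in $C$.

A convergent net has defect zero. Completeness passes to closed convex subsets and to positive multiples of $\Phi$. By scaling, completeness on $K$ is equivalent to completeness on $K\cap B_X$. The zero form is complete on $K$ exactly when $K\cap B_X$ is compact.

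We shall use four known results. The first is a standard consequence of Kakutani's theorem.

**Proposition 1** ([7, Lemma 3])**.** *If $F$ is admissible and $\Phi$ is a skew form, then (2) is solvable on every nonempty polytope in $K$.*

**Proposition 2** ([19])**.** *Let $A$ be a compact convex set and $B$ a convex set, both nonempty. If $h:A\times B\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_A\sup_Bh=\sup_B\min_Ah$.*

**Proposition 3** (Kadec–Pełczyński; see [20, Section 1.5])**.** *A bounded sequence in a Banach space with no weakly convergent subsequence has a basic subsequence.*

**Proposition 4** ([21, Theorem 1.b.14 and Section 1.c])**.** *Let $E\ne\{0\}$ be a separable Banach lattice. If $E$ contains a copy of $c_0$, then it contains a sublattice that is order isomorphic to $c_0$. Otherwise, $E$ can be represented as a dense, continuously embedded ideal of $L^1(\lambda)$ for some probability measure $\lambda$, so that:*

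- *(i) $E^*$ is a lattice of measurable functions acting by integration;*
- *(ii) almost everywhere limits of bounded sequences in $E$ belong to $E$.*

Finally, a bounded closed convex set has the *Radon–Nikodým property* (RNP) if every martingale with values in it converges almost surely in norm [22].

## 3. Mixed Generalized Complementarity Problems in Weak Topologies

We first record some admissible mappings.

**Lemma 1.** *The following mappings are admissible:*

- *(a) the restriction of $\partial\psi$ to $K$, where $Y=X^*$ and $\psi:X\to\mathbb R$ is convex and bounded on bounded sets;*
- *(b) a single-valued mapping that, on each bounded subset of $K$, is continuous into $(Y,\|\cdot\|)$ and has relatively norm-compact range in $Y$;*
- *(c) the sum of two admissible mappings, one of which is bounded on bounded sets.*

**Proof.** (a) The requirements on values and upper semicontinuity are standard. The inequality $\langle x_\beta-x_\alpha,u_\alpha\rangle\le\psi(x_\beta)-\psi(x_\alpha)$ gives (P2). In the situation of (P1), the subgradient inequality and the weak lower semicontinuity of $\psi$ give
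$$t\lim\langle y-x_\alpha,u_\alpha\rangle\le\psi(x+t(y-x))-\psi(x),\qquad0<t\le1.$$
Divide by $t$ and let $t\downarrow0$.

(b) The net $(u_\alpha)$ converges in norm, and its limit is $F(x)$ if $x_\alpha\to x$. Both conditions follow.

(c) The requirements on values, upper semicontinuity, and (P2) pass to the sum. Taking $y=x$ in (P1) shows that each summand satisfies $\lim\langle x-x_\alpha,u_\alpha\rangle\le0$ whenever $x_\alpha\to x$. If the sum of these two limits is nonnegative, both vanish, and (P1) applies to each summand. □

**Lemma 2.** *Let $F$ be admissible, let $\Phi$ be complete on $K$, and let $D\subset K$ be closed and convex. Suppose that $(x_\alpha)$ is a bounded net in $D$, that $u_\alpha\in F(x_\alpha)$, and that*
$$\lim_\alpha\big[\langle y-x_\alpha,u_\alpha\rangle+\Phi(x_\alpha,y)\big]\ge0\quad\text{for all }y\in D. \tag{3}$$
*Then $(x_\alpha)$ converges to a solution of (2) on $D$.*

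**Proof.** Putting $y=x_\beta$ in (3) and using skew symmetry, we obtain
$$\lim_\beta\lim_\alpha\Phi(x_\beta,x_\alpha)\le\lim_\beta\lim_\alpha\langle x_\beta-x_\alpha,u_\alpha\rangle.$$
If the net had no limit, (P2) would make its defect nonpositive, contrary to completeness. Hence $x_\alpha\to x\in D$.

Now $\Phi(x_\alpha,y)\to\Phi(x,y)$, so (3) with $y=x$ gives the hypothesis of (P1). Therefore $\max_{u\in F(x)}\langle y-x,u\rangle+\Phi(x,y)\ge0$ for every $y\in D$. Proposition 2 provides one $u$ that serves for all $y$. □

**Theorem 1.** *Let $F$ be admissible and let $\Phi$ be a skew form that is complete on $K$.*

- *(a) On each nonempty bounded closed convex set $D\subset K$, the solution set of (2) is nonempty and compact.*
- *(b) If $F$ is strongly copositive, then (1) is solvable.*
- *(c) Let $Y=X^*$, let $F$ be copositive, and let $J=\partial(\frac12\|\cdot\|^2)$. Then (1) is solvable for $F+\varepsilon J$, for every $\varepsilon>0$. If such solutions remain bounded along a sequence $\varepsilon_n\downarrow0$, then (1) is solvable for $F$.*

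**Proof.** (a) Apply Proposition 1 to the convex hull of each nonempty finite subset of $D$. Along an ultrafilter refining the order by inclusion, the resulting net satisfies (3). So does every net of solutions on $D$. Lemma 2 gives both assertions.

(b) Solve (2) on $K\cap\rho B_X$, where $\rho>\|z^*\|/\kappa$. The choice $y=0$ gives $\langle x,u\rangle\le0$, and hence $\|x\|\le\|z^*\|/\kappa<\rho$. For any $y\in K$, we may therefore test with $x+t(y-x)$ for small $t>0$. This proves (2) on $K$.

(c) By Lemma 1, $F+\varepsilon J$ is admissible. It is also strongly copositive, so (b) applies. A bounded sequence of regularized solutions with $\varepsilon_n\downarrow0$ satisfies (3) for $F$ on $K$. □

**Remark 2.** Parts (b) and (c) correspond to Theorems 4–6 of [7], with completeness of $\Phi$ and (P2) in place of reflexivity. The rest of the paper determines when a complete form exists.

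For $a,b\in\ell^1$, put
$$s(a)=\sum_i a_i,\qquad G(a,b)=\sum_{i,j}\operatorname{sign}(j-i)\,a_ib_j.$$

**Lemma 3.** *Let $(a^\alpha)$ be a bounded net in $\ell^1$, and let $m=\lim_n\lim_\alpha\sum_{i>n}a_i^\alpha$ be its escaping mass. Then $\delta_G(a^\alpha)=m^2$.*

**Proof.** Let $a\in\ell^1$ be the coordinatewise limit, so that $\lim s(a^\alpha)=s(a)+m$. For fixed $i$,
$$\sum_j\operatorname{sign}(j-i)a_j^\beta=s(a^\beta)-2\sum_{j<i}a_j^\beta-a_i^\beta.$$
Consequently $\lim_\beta G(b,a^\beta)=G(b,a)+m\,s(b)$ for all $b\in\ell^1$. In particular, $\lim_\alpha G(a^\alpha,a)=-m\,s(a)$. Hence
$$\delta_G(a^\alpha)=\lim_\alpha\big[G(a^\alpha,a)+m\,s(a^\alpha)\big]=m^2.\qquad\square$$

**Example 1.** Let $X=\ell^1$ and $Y=\ell^\infty$. A bounded net in $\ell^1_+$ with no escaping mass converges in norm, so $G$ is complete on $\ell^1_+$.

Take $F(x)=s(x)\mathbf1+q$ with $q_j=-1+1/j$. For $\Phi=0$, the inequality in (1) forces $s(x)\ge1$. Then $\langle x,F(x)\rangle>0$, so there is no solution. For $\Phi=G$ and any $q\in\ell^\infty$, a solution is given by $x_j=(-q_j-2\sum_{i<j}x_i)^+$.

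Replacing $F(x)$ by $F(x)-G(x,\cdot)$ cancels the mixed term. The new mapping is still continuous, monotone, and strongly copositive. Thus (P2) cannot be omitted from Theorem 1.

**Theorem 2.** *Let $\Omega$ be a separable metrizable space, let $X=\mathcal M(\Omega)$ be the space of finite signed Radon measures, and let $Y=C_b(\Omega)$. The following are equivalent:*

- *(i) $\Omega$ is completely metrizable;*
- *(ii) some skew form is complete on $\mathcal M_+(\Omega)$;*
- *(iii) there is a skew form for which (1) is solvable on $K=\mathcal M_+(A)$ with $F(\mu)=\mu(\Omega)\mathbf1+q$, for every closed $A\subset\Omega$ and every $q\in C_b(\Omega)$.*

**Proof.** (i)⇒(ii). Fix a complete metric $d$. For each $j$, choose a locally finite partition of unity $(p_n^j)_n$ whose supports have diameter less than $1/j$. Put
$$L_j\mu=\Big(\int p_n^j\,d\mu\Big)_n\in\ell^1,\qquad \Phi(\mu,\nu)=\sum_j2^{-j}G(L_j\mu,L_j\nu).$$
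This is a skew form. Let $(\mu_\alpha)$ be a bounded positive net with nonpositive defect, and let $\bar\mu$ be its weak* limit on the Stone–Čech compactification $\beta\Omega$.

By Lemma 3, none of the nets $(L_j\mu_\alpha)$ has escaping mass. Given $\eta>0$, there is therefore a finite union of supports of the $p_n^j$ whose closure $H_j$ in $\beta\Omega$ satisfies $\bar\mu(\beta\Omega\setminus H_j)<\eta2^{-j}$.

Let $w\in\bigcap_jH_j$. There are points $t_j\in\Omega$ such that the extension of $\min\{1,d(t_j,\cdot)\}$ to $\beta\Omega$ is at most $1/j$ at $w$. The triangle inequality shows that $(t_j)$ is Cauchy and that its limit is $w$. Thus the compact set $\bigcap_jH_j$ lies in $\Omega$. As $\eta$ is arbitrary, $\bar\mu$ is a Radon measure on $\Omega$, and $\mu_\alpha\to\bar\mu$.

(ii)⇒(iii). This follows from Lemma 1(b) and Theorem 1(b).

(iii)⇒(i). Let $\widehat\Omega$ be a metric completion of $\Omega$, and put $k(t,t')=\Phi(\delta_t,\delta_{t'})$, where $\delta_t$ is the unit mass at $t$. For $t\in\Omega$, choose an open neighborhood $V_n(t)$ of $t$ in $\widehat\Omega$, of diameter less than $1/n$, such that $k(t,\cdot)<1/n$ on $V_n(t)\cap\Omega$. It suffices to prove that $\Omega$ equals the $G_\delta$ set $\bigcap_n\bigcup_tV_n(t)$.

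Suppose that $w\notin\Omega$ and $w\in V_n(t_n)$ for every $n$. Then $t_n\to w$ and $\limsup_mk(t_n,t_m)\le1/n$. After passing to a subsequence, the $t_n$ are distinct. They form a closed discrete subset $A$ of $\Omega$. Choose $q\in C_b(\Omega)$ with $q(t_n)=-1+2/n$.

Let $\mu=\sum c_n\delta_{t_n}$ solve (1), and write $r=\sum c_n$ and $\theta=\sum c_n/n$. The equality in (1) reads $r(1-r)=2\theta$. Testing the inequality with $\delta_{t_m}$ and letting $m\to\infty$ gives $1-r\le\theta$. This excludes $\mu=0$. Hence $\theta>0$ and $0<r<1$, so $2\theta<1-r\le\theta$, a contradiction. □

**Remark 3.** With $\Phi=0$, condition (iii) requires every negative function in $C_b(\Omega)$ to attain its infimum, so it forces $\Omega$ to be compact. Theorem 2 is analogous to Sullivan's characterization of completeness by Ekeland's principle [23]. Here the perturbation is monotone, and it does not depend on the cost or on the convex constraints.

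## 4. Mixed Generalized Complementarity Problems in Separable Banach Spaces

In this section, $X$ is separable, $Y=X^*$, and $C=K\cap B_X$.

**Definition 6.** A bounded linear operator $M:X\to X^*$ is *universal* for $K$ if, for every nonempty bounded closed convex $D\subset K$ and every $q\in X^*$, there is $x\in D$ with
$$\langle y-x,Mx+q\rangle\ge0\quad\text{for all }y\in D. \tag{4}$$
The *skew part* of $M$ is the form $\frac12(\langle y,Mx\rangle-\langle x,My\rangle)$.

We shall pass through the following sequential property of a skew form.

**(S)** Every sequence in $C$ with $\limsup_n\limsup_m\Phi(x_n,x_m)\le0$ has a weakly convergent subsequence.

**Lemma 4.** *Suppose that (4) is solvable for every $q$ and every nonempty closed convex $D\subset C$ with $0\notin D$. Then the skew part of $M$ satisfies (S).*

**Proof.** Suppose that $(x_n)$ violates (S), and write $a(x,y)=\langle y,Mx\rangle$. The sequence is not weakly null. By Proposition 3, we may thus assume that it is basic and that $\langle x_n,f\rangle\ge1$ for some $f\in X^*$.

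By Ramsey's theorem and a diagonal argument, we may also assume that
$$a(x_n,x_m)\to\ell,\qquad a(x_m,x_n)\to\ell'$$
as $n\to\infty$, uniformly in $m>n$. The hypothesis on the sequence gives $\ell\le\ell'$.

Let $y_n$ be averages of successive blocks of $(x_n)$ whose lengths tend to infinity. They form a basic sequence with the same two limits, and $\langle y_n,f\rangle\ge1$. Moreover, $a(y_n,y_n)\to(\ell+\ell')/2\ge\ell$. After a further extraction,
$$a(y_n,y_m)\ge\ell-2^{-\min(n,m)}\ \text{ for all }n,m,\qquad a(y_n,y_m)\le\ell+2^{-n}\ \text{ for }n<m.$$

Let $D$ be the closed convex hull of $(y_n)$, so that $0\notin D$. Each $x\in D$ has a basis expansion $\sum c_ny_n$ with $c_n\ge0$ and $\sum c_n\le1$. The inequality
$$1-\sum_{n\le N}c_n\le\Big\langle x-\sum_{n\le N}c_ny_n,\,f\Big\rangle$$
holds for finite convex combinations, and hence on $D$. Thus $\sum c_n=1$.

The coefficient functionals of $(y_n)$ are uniformly bounded, so there is $q\in X^*$ with $\langle y_n,q\rangle=4\cdot2^{-n}$. For $x\in D$, put $\theta=\sum c_n2^{-n}>0$. Then
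$$\limsup_m\langle y_m-x,Mx+q\rangle\le(\ell+\theta)-(\ell-2\theta)-4\theta<0.$$
So (4) has no solution on $D$, a contradiction. □

**Lemma 5.** *A skew form satisfies (S) if and only if it is complete on $K$. In that case, $C$ is Polish in the weak topology.*

**Proof.** Suppose that $\Phi$ is complete. A sequence as in (S) then converges weakly along every free ultrafilter. Its range is relatively weakly compact, and the Eberlein–Šmulian theorem gives (S).

Conversely, assume (S). Choose a norm-dense sequence $(a_j)$ in $C$ and a norming sequence $(f_j)$ in $X^*$. The functionals $\Phi(a_j,\cdot)$ and $f_j$ map $C$ injectively into a countable product of compact intervals. Identify $C$ with its image, and let $(W,d)$ be its compact metric closure. For each $a\in C$, the function $\Phi(a,\cdot)$ is a uniform limit on $C$ of functions $\Phi(a_j,\cdot)$. It therefore extends continuously to $W$.

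Let $x_n,x\in C$ and $d(x_n,x)\to0$. Then
$$\lim_m\Phi(x_n,x_m)=\Phi(x_n,x)=-\Phi(x,x_n)\longrightarrow0.$$
By (S), every subsequence has a weakly convergent subsequence, and the $f_j$ identify its limit as $x$. Hence $d$ induces the weak topology on $C$.

Consider the open sets
$$O_n=\bigcup_{a\in C}\{w\in W:d(a,w)<1/n,\ \Phi(a,w)<1/n\}\supset C.$$
If $w\in\bigcap_nO_n$, there are $b_n\in C$ with $b_n\to w$ and $\lim_m\Phi(b_n,b_m)<1/n$. By (S), $w\in C$. Thus $C=\bigcap_nO_n$, which is Polish.

Finally, any net in $C$ converges to some $w\in W$, and its defect is $\lim_\alpha\Phi(x_\alpha,w)$. If this number is nonpositive, then $w\in\bigcap_nO_n=C$. So $\Phi$ is complete. □

**Theorem 3.** *Let $K$ be a closed convex cone in a separable Banach space.*

- *(a) The skew part of every operator that is universal for $K$ is complete on $K$.*
- *(b) A skew form is complete on $K$ if and only if (1) is solvable for every strongly copositive $F=\partial\psi$, where $\psi:X\to\mathbb R$ is convex and bounded on bounded sets.*
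- *(c) If some skew form is complete on $K$, then $K\cap B_X$ is weakly Polish and has the RNP.*

**Proof of (a).** Combine Lemmas 4 and 5.

**Proof of (b).** Solvability for a complete form follows from Lemma 1(a) and Theorem 1(b). For the converse, let $D\subset C$ be nonempty, closed, and convex with $0\notin D$, and let $q\in X^*$. Choose $f\in X^*$ with $f\ge2$ on $D$, and choose $\Lambda>\|q\|+\|\Phi\|$. Put
$$\psi_0(x)=\langle x,q\rangle+\Lambda\operatorname{dist}(x,D)+\operatorname{dist}(x,D)^2,$$
$$\psi(x)=\psi_0(x)+(1+\|x\|-\langle x,f\rangle)^+.$$

Take $u_0\in\partial\psi_0(0)$ and $z^*=u_0-f$. The function $\psi(x)-\psi(0)-\langle x,z^*\rangle$ is at least $\|x\|$ everywhere, and at least $\frac12\|x\|^2$ for large $\|x\|$. It therefore dominates $\kappa\|x\|^2$ for some $\kappa>0$. Consequently $z^*\in\partial\psi(0)$, and $\partial\psi$ is strongly copositive.

Let $x$ solve (1) for $\partial\psi$. Since $\psi=\langle\cdot,q\rangle$ on $D$ and $\Phi(x,y)=\Phi(x-y,y)$, every $y\in D$ satisfies
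$$0\le\psi(y)-\psi(x)+\Phi(x,y)\le(\|q\|+\|\Phi\|)\|y-x\|-\Lambda\operatorname{dist}(x,D).$$
Taking the infimum over $y$ gives $x\in D$. The first inequality is then (4) for $Mx=\Phi(x,\cdot)$. Lemmas 4 and 5 show that $\Phi$ is complete.

**Proof of (c).** In view of Lemma 5, only the RNP remains. Let $(\xi_n,\mathcal F_n)$ be a martingale in $C$. For fixed $n$, the sequence $(\Phi(\xi_n,\xi_m))_{m\ge n}$ is a bounded real martingale starting at zero. It converges almost surely to a function $g_n$ with $|g_n|\le\|\Phi\|$ and $\mathbb Eg_n=0$.

Almost surely, every cluster value of $(g_n)$ is the defect of $(\xi_n)$ along a free ultrafilter, and is therefore nonnegative. Fatou's lemma gives $\liminf g_n=0$ almost surely. By completeness, $(\xi_n)$ almost surely has a weak cluster point $\xi\in C$.

For a norming sequence $(f_j)$, scalar martingale convergence gives $\langle\xi,f_j\rangle=\lim_n\langle\xi_n,f_j\rangle$ almost surely. Since $X$ is separable, $\xi$ is strongly measurable, and $\xi_n=\mathbb E(\xi\mid\mathcal F_n)$. Hence $(\xi_n)$ converges almost surely in norm. □

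**Remark 4.** By (a), a symmetric operator can be universal only if $K\cap B_X$ is weakly compact. Any gain over weak compactness comes from the skew part.

To construct complete forms, we need one null set that detects a whole family of measures. Let $\lambda$ be a Borel probability measure on a compact metric space $Z$. We give $\mathcal M(Z)$ its weak* topology and write $\nu_s$ for the $\lambda$-singular part of $\nu$.

**Lemma 6.** *Let $N\subset\mathcal M(Z)$ be compact and convex, with $\nu_s\ne0$ for every $\nu\in N$. Then there is a $\lambda$-null Borel set $Z_0$ such that $|\nu|(Z_0)>0$ for every $\nu\in N$.*

**Proof.** Call a set $A\subset N$ *small* if one null set has positive $|\nu|$-measure for every $\nu\in A$, and *large* otherwise. Countable unions of small sets are small.

Let $\mathcal L$ be the convex set of lower semicontinuous functions $f:Z\to[0,1]$. For $k\in\mathbb N$, define
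$$h_k(\nu,f)=\int f\,d|\nu|-k\int f\,d\lambda,\qquad c_k(A)=\sup_{f\in\mathcal L}\inf_{\nu\in A}h_k(\nu,f),\qquad d_k(\nu)=c_k(\{\nu\}).$$
The functions $h_k(\cdot,f)$ and $d_k$ are convex and lower semicontinuous. Indicators of small open sets carrying $\nu_s$ show that $d_k(\nu)\ge\|\nu_s\|$. By Proposition 2,
$$c_k(A)=\min_Ad_k\quad\text{if $A$ is nonempty, compact, and convex.} \tag{5}$$

We prove the following three statements.

- (a) If $A$ is large, then $\inf_kc_k(A)=0$.
- (b) If $A_n\uparrow A$, then $c_k(A_n)\downarrow c_k(A)$.
- (c) If $A$ is large, compact, and convex, and $\eta>0$, then $A\cap\{d_k\le\eta\}$ is large for some $k$.

*Proof of (a).* Clearly $c_k\ge0$. Suppose that $c_k(A)>\eta>0$ for all $k$. Choose $f_k\in\mathcal L$ with $h_k(\cdot,f_k)>\eta$ on $A$. As $A$ is nonempty, $\int f_k\,d\lambda=O(1/k)$. Thus $f=\limsup_jf_{2^j}$ vanishes $\lambda$-almost everywhere. The reverse Fatou lemma gives $\int f\,d|\nu|\ge\eta$ for all $\nu\in A$. The null set $\{f>0\}$ then shows that $A$ is small.

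*Proof of (b).* Suppose that $c_k(A_n)>\gamma$ for all $n$, and choose $f_n\in\mathcal L$ with $h_k(\cdot,f_n)>\gamma$ on $A_n$. This inequality persists when $f_n$ is replaced by a convex combination of the $f_m$ with $m\ge n$. By weak compactness in $L^2(\lambda)$ and Mazur's theorem, we may therefore assume that $\|f_n-f\|_{L^1(\lambda)}\le2^{-n}$ for some $f$.

The function $\bar f_n=\sup_{m\ge n}f_m$ belongs to $\mathcal L$, and $\int(\bar f_n-f_m)\,d\lambda\le3\cdot2^{-n}$ for $m\ge n$. Each $\nu\in A$ lies in some $A_m$ with $m\ge n$, so $h_k(\nu,\bar f_n)>\gamma-3k2^{-n}$. Hence $c_k(A)\ge\gamma$. The opposite inequality $c_k(A)\le\inf_nc_k(A_n)$ is immediate.

*Proof of (c).* Suppose that all the sets $A\cap\{d_k\le\eta\}$ are small. One null set $H$ then serves for their union. Enlarging it, we may write $H=\bigcap_nU_n$ with $U_n$ open and decreasing.

The set $A'=\{\nu\in A:|\nu|(H)=0\}$ is large, because $A\setminus A'$ is small. By (a), $c_k(A')<\eta$ for some $k$. Every $\nu\in A'$ satisfies $|\nu|(U_n)\to0$. Using (b), we can therefore choose $n_1,n_2,\dots$ successively so that the compact convex sets
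$$A_j=\{\nu\in A:|\nu|(U_{n_i})\le1/i\ \text{ for }i\le j\}$$
satisfy $c_k(A'\cap A_j)<\eta$. Then $c_k(A_j)<\eta$, and by (5), each $A_j$ meets $\{d_k\le\eta\}$. Compactness yields $\nu\in\bigcap_jA_j$ with $d_k(\nu)\le\eta$. But $|\nu|(H)=0$, contrary to the choice of $H$. This proves (c).

If $N$ were large, repeated use of (c) would give decreasing nonempty compact convex sets $N_j\subset N$ with $d_{k_j}\le1/j$ on $N_j$. A point of their intersection would have no singular part. Hence $N$ is small. □

We can now prove the main result.

**Theorem 4.** *Let $X$ be isomorphic to a closed subspace of a separable Banach lattice that contains no copy of $c_0$. For a closed convex cone $K\subset X$, the following are equivalent:*

- *(i) $K\cap B_X$ is weakly metrizable;*
- *(ii) some skew form is complete on $K$;*
- *(iii) there is a skew form for which (1) is solvable for every strongly copositive admissible $F$;*
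- *(iv) some bounded linear operator is universal for $K$.*

*If a form has the property in (iii), so do all its positive multiples.*

**Proof.** Theorem 1 gives (ii)⇒(iii). Applied to constant mappings $F$, it also gives (ii)⇒(iv), with $Mx=\Phi(x,\cdot)$. Theorem 3 gives (iii)⇒(ii), (iv)⇒(ii), and (ii)⇒(i). It also shows that a form as in (iii) is complete, which yields the last assertion.

It remains to prove (i)⇒(ii). We construct a complete form on $C=K\cap B_X$ in three steps:

- (a) reduction to a subset of $L^1$ over a compact metric space;
- (b) construction of a null set that detects all limits outside $C$;
- (c) construction of the form.

*Step (a).* Regard $C$ as a bounded closed convex subset of the lattice $E$, represented as in Proposition 4. Call a sequence of functionals *determining* for $C$ if it generates the weak topology of $C$, and if $C$ is an intersection of closed half-spaces defined by its members. Such a sequence exists, because $C$ is weakly second countable and $E\setminus C$ is Lindelöf in the norm topology.

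Choose a determining sequence $(f_j)$ with $\|f_j\|\le1$, and put
$$e=1+\sum_j2^{-j}|f_j|\in E^*,\qquad T:E\to L^1(\lambda),\quad Tx=ex.$$
Each $f_j/e$ is bounded. Hence $T$ is a homeomorphism of $C$ onto $T(C)$ for the weak topologies.

The set $T(C)$ is closed. Indeed, suppose that $x_n\in C$ and $Tx_n\to y$ in $L^1$. A subsequence of $(x_n)$ converges almost everywhere to $x=y/e$, so $x\in E$. Also $\langle x_n,f_j\rangle\to\langle x,f_j\rangle$ for each $j$, so $x\in C$.

A complete form on $T(C)$ pulls back to a complete form on $C$. We may therefore assume that $C$ is a weakly metrizable bounded closed convex subset of a separable space $L^1(\lambda)$.

Choose a determining sequence $(\varphi_j)$ in $L^\infty(\lambda)$ that also generates the $\sigma$-algebra modulo null sets. Transfer $\lambda$ by the map $(\varphi_j)_j$ to a countable product $Z$ of compact intervals. This identifies $L^1(\lambda)$ with $L^1(Z,\lambda)\subset\mathcal M(Z)$, and the $\varphi_j$ become continuous.

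Let $W$ be the weak* closure of $C$ in $\mathcal M(Z)$. It is compact, convex, and metrizable. Since $(\varphi_j)$ is determining,
$$W\cap L^1(\lambda)=C,\qquad\text{and the weak and weak* topologies agree on }C. \tag{6}$$

*Step (b).* For nonzero $g$ in a countable dense subset of $C(Z)$, let $N_g$ be the weak* closure of
$$\Big\{\nu\in W:\int g\,d\nu_s\ge1\Big\}.$$
These sets are compact and convex. By (6), they cover $W\setminus C$.

We claim that $N_g\cap C=\emptyset$. Otherwise, some sequence $\nu_n\in W$ with $\|(\nu_n)_s\|\ge\eta:=1/\|g\|_\infty$ converges to a point $x\in C$. Choose open sets $V_n$ with $\lambda(V_n)<1/n$ and $|\nu_n|(V_n)\ge\eta$. Variation on an open set is weak* lower semicontinuous. Hence there are $x_n\in C$, within $1/n$ of $\nu_n$ in a metric of $W$, such that
$$\int_{V_n}|x_n|\,d\lambda>\eta/2.$$
By (6), $x_n\to x$ weakly in $L^1$. A weakly convergent sequence in $L^1$ is uniformly integrable, so this is a contradiction.

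Lemma 6 now applies to every $N_g$. Take the union of the resulting null sets and enlarge it to a null $G_\delta$ set. We obtain open sets $Z=U_0\supset U_1\supset\cdots$ whose intersection $Z_0$ satisfies
$$\lambda(Z_0)=0,\qquad|\nu|(Z_0)>0\quad\text{for all }\nu\in W\setminus C. \tag{7}$$

*Step (c).* Let $(g_j)$ be dense in the unit ball of $C(Z)$. Define contractions $L_j:L^1(\lambda)\to\ell^1$ and a skew form $\Phi$ by
$$(L_jx)_n=\int_{U_{n-1}\setminus U_n}g_jx\,d\lambda,\qquad\Phi(x,y)=\sum_j2^{-j}G(L_jx,L_jy).$$

Let $(x_\alpha)$ be a net in $C$, with weak* limit $\nu\in W$. Denote by $\nu^{(n)}$ the weak* limit of $\mathbf1_{U_n}x_\alpha$. Then
$$\sum_n\|\nu^{(n-1)}-\nu^{(n)}\|\le\sum_n\lim_\alpha\int_{U_{n-1}\setminus U_n}|x_\alpha|\,d\lambda\le\sup_\alpha\|x_\alpha\|_1.$$
So $\nu^{(n)}$ converges in norm to a measure $\nu^{(\infty)}$. Since $U_n$ is open, $\nu^{(n)}$ agrees with $\nu$ on $U_n$. Hence $\nu^{(\infty)}$ agrees with $\nu$ on $Z_0$.

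As $Z_0$ is null, $\sum_{i>n}(L_jx)_i=\int_{U_n}g_jx\,d\lambda$. The escaping mass of $(L_jx_\alpha)$ is therefore $\int g_j\,d\nu^{(\infty)}$, and Lemma 3 gives
$$\delta_\Phi(x_\alpha)=\sum_j2^{-j}\Big(\int g_j\,d\nu^{(\infty)}\Big)^2.$$
If the defect is nonpositive, then $\nu^{(\infty)}=0$, and so $|\nu|(Z_0)=0$. By (7), $\nu\in C$. By (6), $x_\alpha\to\nu$ weakly. Thus $\Phi$ is complete on $C$. □

For the full positive cone, the restriction on $c_0$ can be removed.

**Corollary 1.** *Let $X$ be any separable Banach lattice and let $K=X_+$. Each of conditions (ii)–(iv) of Theorem 4 is equivalent to $X_+\cap B_X$ being weakly Polish.*

**Proof.** By Theorems 1 and 3, the three conditions are equivalent and imply that $X_+\cap B_X$ is weakly Polish.

Conversely, suppose that this set is weakly Polish. If $X$ contained $c_0$, Proposition 4 would make $\{x\in c_0:0\le x\le1\}$ weakly Polish as well. But this set is the union of its closed nowhere dense subsets $\{x:x_i\le\frac12\text{ for all }i\ge n\}$, contrary to Baire's theorem. Hence $X$ contains no copy of $c_0$, and Theorem 4 applies. □

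**Example 2.** Let $K$ be the cone of nonnegative nonincreasing functions in $L^1(0,\infty)$. Its bounded parts are not weakly compact, but they are uniformly bounded on compact intervals. Partition $(0,\infty)$ into relatively compact intervals $I_n$, and put $Lx=(\int_{I_n}x)_n$. A bounded net in $K$ converges weakly if its image under $L$ has no escaping mass. Thus $G(Lx,Ly)$ is complete on $K$.

In contrast, the probability densities in $L^1[0,1]$ fail the RNP. By Theorem 3, $L^1_+[0,1]$ has no complete skew form and no universal operator.

**Example 3.** The lattice hypothesis in Theorem 4 cannot be dropped. Let $K=X$ be the James space of null sequences with finite quadratic variation [24]. Its dual is separable, so $B_X$ is weakly metrizable.

The vectors $v_n=e_1+\dots+e_n$ are bounded and have no weak cluster point. Suppose that $\Phi$ is complete. By Ramsey's theorem, along a subsequence we have $\Phi(v_n,v_m)\to c>0$, uniformly in $m>n$. The norm of $\sum_{i\le k}a_iv_{n_i}$ does not depend on $n_1<\dots<n_k$. Hence, for finitely supported $a$ and $b$,
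$$c\,|G(a,b)|\le\|\Phi\|\,\Big\|\sum a_iv_i\Big\|\,\Big\|\sum b_iv_i\Big\|.$$
Up to sign, $G(a,b)$ is twice the area swept out by the polygon with vertices $(\sum_{i\ge n}a_i,\sum_{i\ge n}b_i)$. The inequality would therefore bound this area by the quadratic variations of the two coordinates. Young's critical example [25] shows that no such bound exists. Explicitly, the curves $\sum_{j\le N}2^{-j/2}e^{\mathrm i2^jt}$, $0\le t\le2\pi$, are uniformly $\frac12$-Hölder continuous but have signed area $\pi N$.

## 5. Discussion

In [7], the mixed term is carried through an argument whose compactness comes from elsewhere. The results above show that a bilinear mixed term can supply this compactness itself. In separable Banach lattices without $c_0$, it can do so precisely on the cones with weakly metrizable bounded parts. For positive measures on a separable metrizable space, it can do so precisely when the space is completely metrizable.

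The necessity results concern bilinear mixed terms. By Remark 1, this is no restriction when $K=X$ and $Y=X^*$, but nonlinear mixed terms on other cones are not covered. The existence results require (P2), which Example 1 shows cannot be omitted. We have not characterized the cones with a complete form in nonseparable spaces, or in separable spaces outside the scope of Theorem 4 and Corollary 1. Example 3 shows that weak metrizability alone is not sufficient there.

## Abbreviations

| Abbreviation | Meaning |
|---|---|
| MGCP | mixed generalized complementarity problem |
| MGVI | mixed generalized variational inequality |
| RNP | Radon–Nikodým property |
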